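# Optimal Kernels and Bandwidths for Long-Run Variance Estimation after a Nonparametric First Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run variance estimation from a series that is computed with a nonparametric first-step estimate. Two things are known about the first-step error: its root mean square $\varepsilon$, and the gap $g$ between the current date and the latest information on which it depends. We find the minimax rate for all $\varepsilon\to0$ and all $g$, and the exact minimax constant among all estimators whenever the first step dominates the sampling error. An in-sample first step with rate $T^{\vartheta}$, $\vartheta<1/2$, reduces the effective sample size to $T^{2\vartheta}$. The quadratic spectral estimator is then exactly minimax under second-order smoothness, with a bandwidth of order $T^{-2\vartheta/5}$, and the Newey–West estimator is exactly minimax under a first-order condition. Computing the first step in real time is worth exactly a halving of $\varepsilon^2$. The usual rate $T^{2/5}$ is attainable if and only if $\vartheta\ge3/10$ and $g$ is at least of order $T^{1/5}$. We also give an estimator that adapts to $\varepsilon$ and $g$, and sharp consistency thresholds for plug-in HAC and DK-HAC estimators.

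**JEL Classification:** C13, C14, C22

## 1 Introduction

Standard errors for time series usually rest on a kernel estimate of a long-run variance (LRV). Newey and West (1987) and Andrews (1991) developed such heteroskedasticity and autocorrelation consistent (HAC) estimators. Andrews showed that the quadratic spectral (QS) kernel, with a bandwidth of order $T^{-1/5}$, minimizes the asymptotic MSE among positive semidefinite kernels. Casini (2023) added smoothing over time, which gives the double kernel (DK-HAC) estimators. In this theory the series depends on a $\sqrt T$-consistent parameter estimate, whose error is negligible.

Belotti, Casini, Catania, Grassi and Perron (2021), henceforth BCCGP, studied the joint choice of the two DK-HAC bandwidths under the same assumption. They also considered first steps that converge at a slower rate $T^\vartheta$, such as the rolling window estimates used in forecasting. For these they gave consistency results with the kernels and bandwidths left unchanged. We ask the question that joins the two parts of their paper. Which kernel and bandwidth are optimal *after* a nonparametric first step, and does it matter that a rolling window uses only past data?

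We describe the first step by the size $\varepsilon$ of its error and by a gap $g$, meaning that the error at date $t$ is determined by date $t-g$. When the spectrum has smoothness $q$ at frequency zero, we show that the minimax root MSE is of order
$$T^{-q/(2q+1)}+M_T^{-q},\qquad M_T\triangleq\min\left\{\max\left(g,\ \varepsilon^{-2/(2q+1)}\right),\ \varepsilon^{-2/(q+1)}\right\}.\tag{1.1}$$
Thus $M_T$ is the number of lags that the first step leaves usable. When the second term dominates, we determine the minimax risk up to a factor $1+o(1)$. The lower bound covers all estimators, including prewhitened and DK-HAC estimators, and a kernel estimator attains it. Neither stationarity nor Gaussianity is assumed.

The closest results are Theorems 5.1–5.2 of BCCGP. More recent papers use HAC estimators after machine learning first steps [e.g., Ballinari and Wehrli (2025), Barendse and Cheng (2026) and Quaini (2026)]. These give sufficient conditions for validity. To our knowledge, no lower bound or optimal kernel was available. Chan (2022) treats deterministic trends by differencing, whereas our errors may depend on the series. Without a first step, the rate $T^{-q/(2q+1)}$ is classical [cf. Samarov (1977)].

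Several ideas are borrowed. Describing a first step only through its accuracy follows Balakrishnan, Kennedy and Wasserman (2023). Our in-sample model is a time series version of the joint Wasserstein contamination of Chao and Dobriban (2023). They obtained exact risks for location and regression problems, and rates for density estimation under independent contamination. The duality between linear estimators and least favorable pairs comes from optimal recovery [cf. Donoho (1994)], and the parabolic perturbation from Sacks and Ylvisaker (1981). Gaps between training and evaluation data go back at least to Burman, Chow and Nolan (1994).

The paper proceeds as follows. Section 2 describes the setting. Section 3 gives the minimax risk and the optimal kernels and bandwidths. Section 4 treats data-dependent bandwidths and Section 5 concludes. All proofs are in the Appendix.

## 2 The Statistical Setting

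Let $\{V_t\}_{t=1}^T$ be a scalar triangular array. For a vector series, the results apply to each linear combination. Define
$$\Gamma_T(k)\triangleq T^{-1}\sum_{t=|k|+1}^T\mathbb E(V_tV_{t-|k|}),\qquad F_T(\omega)\triangleq\sum_{|k|<T}\Gamma_T(k)e^{-ik\omega},\qquad J_T\triangleq F_T(0).$$
For the segmented locally stationary processes of BCCGP, $F_T(\omega)$ approximates $2\pi\int_0^1f(u,\omega)du$, where $f$ is the time-varying spectrum. We observe $\widehat V_t=V_t+\delta_t$ and wish to estimate $J_T$.

Fix $q\ge1$, $L>0$, $\bar J>0$, $a\in(1+q/2,\,1+q)$ and $C_0>2\bar J^{1/2}$. Let $\{\mathscr F_t\}_{t\in\mathbb Z}$ be a filtration and put $\Pi_s\triangleq\mathbb E(\cdot|\mathscr F_s)-\mathbb E(\cdot|\mathscr F_{s-1})$.

**Assumption 2.1.** *For all $t$: (i) $V_t=\sum_{j\ge0}\Pi_{t-j}V_t$ and $\|\Pi_{t-j}V_t\|_4\le C_0(1+j)^{-a}$; (ii) $\sum_{s,u,v}|\mathrm{cum}(V_t,V_s,V_u,V_v)|\le C_0$.*

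**Assumption 2.2.** *(i) $J_T\le\bar J$; (ii) for some even polynomial $P$ of degree less than $q$ with $P(0)=0$,*
$$|F_T(\omega)-J_T-P(\omega)|\le L|\omega|^q+C_0T^{-1/2}\qquad\text{for all }\omega\in\mathbb R.$$

For $q\le2$ we have $P=0$. The term $C_0T^{-1/2}$ accommodates end effects and breaks.

**Assumption 2.3.** *For some $\varepsilon\in(0,1]$ and $g\in\mathbb Z\cup\{-\infty\}$: (i) $T^{-1}\sum_{t=1}^T\delta_t^2\le\varepsilon^2$ a.s.; (ii) $\delta_t$ is $\mathscr F_{t-g}$-measurable, with no restriction if $g=-\infty$.*

A bound in probability reduces to part (i) by *stopping*: replace $\delta_t$ by $\delta_t\mathbf 1\{\sum_{s\le t}\delta_s^2\le T\varepsilon^2\}$, which preserves part (ii). There are three leading cases.

- **In-sample, $g=-\infty$.** By the mean value theorem, Assumption 5.5 of BCCGP gives $T^{-1}\sum\delta_t^2=O_{\mathbb P}(T^{-2\vartheta})$.
- **Real time, $g=0$.** This holds for $\widehat V_t=V_t(\widehat\beta_t)$ with any adapted moment function and any rolling or recursive estimate $\widehat\beta_t$.
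- **Positive gap.** This holds for $V_t(\beta)=y_t-\beta$ with a deterministic time-varying mean, when $\widehat\beta_t$ uses data up to $t-g$. It also holds in regressions whose regressors are strictly exogenous and included in every $\mathscr F_t$.

Let $\mathscr P_T(\varepsilon,g)$ collect the models that satisfy Assumptions 2.1–2.3. The minimax root MSE is
$$R_T\triangleq\inf_{\widehat J}\ \sup_{\mathscr P_T(\varepsilon,g)}\|\widehat J-J_T\|_2,$$
where $\widehat J$ ranges over all measurable functions of $(\widehat V_1,\dots,\widehat V_T)$. Throughout, $\varepsilon=\varepsilon_T\to0$ and $g=g_T$ is an arbitrary sequence.

A kernel is a function $K(u)=\int W(\omega)\cos(u\omega)d\omega$ with an even integrable *window* $W$. The bandwidth is absorbed into $K$. Let $\boldsymbol K_q$ be the set of even, compactly supported $C^\infty$ kernels with $K(0)=1$ and $K^{(j)}(0)=0$ for $0<j<q$. The HAC estimator and its recentered version are
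$$\widehat J_T(K)\triangleq T^{-1}\sum_{s,t=1}^TK(t-s)\widehat V_s\widehat V_t,\qquad\widehat J^{\,c}_T(K)\triangleq\widehat J_T(K)-\pi\varepsilon^2(w_+-w_-).$$
Here $w_+$ and $w_-$ are the suprema of the positive and negative parts of $W^\circ(\omega)\triangleq\sum_nW(\omega+2\pi n)$.

We write $\|\cdot\|_p$ for $L^p$ norms of functions or random variables, $|\cdot|_p$ for $\ell^p(\mathbb Z)$ norms, and $\operatorname{osc}W\triangleq\sup W-\inf W$. The notation $x_T\sim y_T$ means $x_T/y_T\to1$, and $x_T\asymp y_T$ means that the ratio is bounded away from zero and infinity.

## 3 Minimax LRV Estimation after a Nonparametric First Step

Section 3.1 reduces the minimax risk to a convex problem over kernels. Section 3.2 solves that problem in the leading cases.

### 3.1 Asymptotic Minimax MSE

**Theorem 3.1.** *With $M_T$ as in (1.1), $R_T\asymp T^{-q/(2q+1)}+M_T^{-q}$.*

Let $\varepsilon=T^{-\vartheta}$ with $\vartheta<1/2$. For in-sample and real-time first steps, $R_T\asymp T^{-2\vartheta q/(2q+1)}$. This is the classical rate for a sample of size $T^{2\vartheta}$. The classical rate for sample size $T$ is recovered if and only if
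$$\vartheta\ge\frac{q+1}{4q+2}\qquad\text{and}\qquad\liminf_{T\to\infty}\ g\,T^{-1/(2q+1)}>0.$$
The threshold is $3/10$ for $q=2$, and it exceeds $1/4$ for every $q$.

For the exact risk, define
$$\mathcal R(K)\triangleq L\int|\omega|^q|W(\omega)|d\omega+2\varepsilon\left(\bar J\int_g^\infty K^2(u)du\right)^{1/2}+\pi\varepsilon^2\operatorname{osc}W.\tag{3.1}$$

**Theorem 3.2.** *Suppose $M_T=o(T^{1/(2q+1)})$. Then $R_T\sim\inf_{K\in\boldsymbol K_q}\mathcal R(K)$. For a suitable sequence $K_T\in\boldsymbol K_q$, the worst-case root MSE of $\widehat J_T^{\,c}(K_T)$ is $(1+o(1))R_T$.*

Criterion (3.1) replaces the usual trade-off between bias and variance. Its first term is the smoothing bias. The second is the largest covariance that the first-step error can have with the smoothed series, and it involves only the lags $u\ge g$ on which the error may depend. The third is the largest contribution of the error by itself. For in-sample and real-time first steps, the condition of the theorem is $T\varepsilon^2\to\infty$, so it holds for every nonparametric rate.

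### 3.2 Optimal Kernels and Bandwidths

The QS kernel $K^{\rm QS}(b\,\cdot)$ has window $\frac3{4B}(1-\omega^2/B^2)_+$ with $B=6\pi b/5$. We call an estimator *exactly minimax* if its worst-case root MSE is $(1+o(1))R_T$.

**Theorem 3.3.** *Let $q=2$ and $M_T=o(T^{1/5})$.*

*(i) If $g=-\infty$, then*
$$R_T\sim L^{1/5}\left(\frac{15\pi}2\bar J\varepsilon^2\right)^{2/5},$$
*and $\widehat J_T(K^{\rm QS}(b_T\,\cdot))$ is exactly minimax with*
$$b_T=\frac5{6\pi}\left(\frac{15\pi\bar J\varepsilon^2}{2L^2}\right)^{1/5}\approx0.50\left(\frac{\bar J\varepsilon^2}{L^2}\right)^{1/5}.$$

*(ii) If $|g|=o(\varepsilon^{-2/5})$, part (i) holds with $\varepsilon^2/2$ in place of $\varepsilon^2$.*

*(iii) If $g\varepsilon^{2/5}\to\infty$ and $g\varepsilon^{2/3}\to0$, then $R_T\sim c_*Lg^{-2}$. Here $c_*$ is the infimum of $\int x^2|W(x)|dx$ over $K\in\boldsymbol K_2$ with support in $(-1,1)$, and*
$$\pi^2/3\le c_*\le3\pi^2/4+15/8<\pi^2.$$

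*(iv) If $g\varepsilon^{2/3}\to\infty$, then $R_T\sim L^{1/3}(3\pi\varepsilon^2/4)^{2/3}$. The estimator $\widehat J^{\,c}_T(K)$ is exactly minimax for the tapered Daniell kernel*
$$K(u)=\frac{\sin Bu}{Bu}K_0(u/g),\qquad B=\left(\frac{3\pi\varepsilon^2}{4L}\right)^{1/3},$$
*where $K_0\in\boldsymbol K_2$ has a nonnegative window and support in $[-1/2,1/2]$.*

In parts (i) and (ii) the QS estimator is optimal among all estimators, and its bandwidth depends on $T$ only through $\varepsilon$. Moving from an in-sample to a real-time first step multiplies the risk by $2^{-2/5}\approx0.76$. A gap that is short relative to $\varepsilon^{-2/5}$ brings no further gain.

In part (iii) the gap itself sets the lag length, and a more accurate first step does not help to first order. Over nonnegative windows, the infimum defining $c_*$ would be $\pi^2$ [Bohman (1960)]. In this range, therefore, minimizing (3.1) requires kernels that are not positive semidefinite. We do not have a closed form for $c_*$.

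Smoothness is often stated through the autocovariances instead. This leads to the Bartlett kernel $K_m(u)\triangleq(1-|u|/m)_+$.

**Theorem 3.4.** *Let $q=1$ and replace Assumption 2.2-(ii) by $\sum_k|k||\Gamma_T(k)|\le L$. Suppose $M_T=o(T^{1/3})$ and $\varepsilon\max(g,0)\to0$. Then*
$$R_T\sim\min_{m>0}\left\{\frac Lm+2\varepsilon\left(\bar J\int_g^\infty K_m^2(u)du\right)^{1/2}\right\},$$
*and the Newey–West estimator $\widehat J_T(K_m)$ is exactly minimax for a suitable $m=m_T$. If $g=-\infty$, one can take $m=(3L^2/(2\bar J\varepsilon^2))^{1/3}$, and $R_T\sim(18L\bar J\varepsilon^2)^{1/3}$.*

## 4 Data-Dependent Bandwidths

Section 4.1 determines when the existing plug-in rules remain consistent. Section 4.2 gives a rule that attains the minimax rate.

### 4.1 Existing Plug-in Rules

The QS and DK-HAC estimators have the form $\widehat J=T^{-1}\widehat V'A\widehat V$, where $A_{st}=K^{\rm QS}(\widehat b_1(t-s))G_{st}$ up to a factor tending to one. For the former, $G_{st}=1$. For the latter, in the positive semidefinite version of Casini (2023),
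$$G_{st}=\frac{n_T}{T\widehat b_2}\sum_{j=1}^{\lfloor T/n_T\rfloor}\left\{K_2\Big(\frac{jn_T-s}{T\widehat b_2}\Big)K_2\Big(\frac{jn_T-t}{T\widehat b_2}\Big)\right\}^{1/2},$$
where $n_T$ is a block length and $K_2$ is a continuous density vanishing outside $[0,1]$. Let $\widetilde J\triangleq T^{-1}V'AV$ be the infeasible estimator with the same bandwidths.

**Theorem 4.1.** *Let $r\in(0,1/2)$. Suppose that $T^r\widehat b_1$, $T^r\widehat b_2$, their reciprocals and $\widetilde J$ are $O_{\mathbb P}(1)$, and that $n_T=o(T^{1-r})$.*

*(i) If $T^{-1}\sum\delta_t^2=O_{\mathbb P}(T^{-2\vartheta})$ with $\vartheta>r/2$, then $\widehat J-\widetilde J\overset{\mathbb P}\to0$.*

*(ii) If $\delta_t=T^{-\vartheta}$ for all $t$, with $\vartheta<r/2$, then $\widehat J\overset{\mathbb P}\to\infty$.*

The threshold is $\vartheta=1/10$ for Andrews' rule and $\vartheta=1/12$ for the simultaneous DK-HAC rule. The corresponding sufficient conditions in BCCGP are $\vartheta>1/5$ and $\vartheta>1/3$.

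### 4.2 Adaptation to the First Step

In practice $\varepsilon$ is rarely known. Fix $K_0\in\boldsymbol K_q$ with support in $[-1/2,1/2]$ and window $W_0$. Put
$$\widehat J_l\triangleq\widehat J_T(K_0(\cdot/2^l)),\qquad d_l\triangleq L2^{-lq}\int|x|^q|W_0(x)|dx.$$
Start from $\check J_0=\widehat J_0$. For $l\ge1$, let $\check J_l$ be the point of $[\check J_{l-1}-d_{l-1},\ \check J_{l-1}+d_{l-1}]$ closest to $\widehat J_l$. Let $\check J$ be the value at the largest $l$ with $2^l\le T^{1/(2q+1)}$.

Each doubling of the lag length may thus move the estimate by no more than the current bound on the smoothing bias. This is a variant of the method of Lepski (1990), with the known and unknown parts of the error exchanged.

**Theorem 4.2.** *(i) The estimator $\check J$, which uses neither $\varepsilon$ nor $g$, satisfies $\sup_{\mathscr P_T(\varepsilon,g)}\|\check J-J_T\|_2=O(R_T)$ for all sequences $\varepsilon\to0$ and $g$.*

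*(ii) Let $g=-\infty$ and $T\varepsilon^2\to\infty$. Suppose an estimator has worst-case root MSE $O(T^{-q/(2q+1)})$ when $\delta_t\equiv0$. Then its root MSE is at least of order $\varepsilon^{2q/(2q+1)}$ in some model of $\mathscr P_T(\varepsilon,g)$ in which $V_t$ is Gaussian white noise.*

By part (i), adapting to the first step costs only a constant factor. Part (ii) shows that knowledge of the smoothness cannot be dropped as well. White noise has every smoothness $q'>q$, and for such $q'$ the minimax rate is faster than $\varepsilon^{2q/(2q+1)}$.

## 5 Conclusions

When a nonparametric first step is known only through its accuracy and timing, these two features determine how well the LRV can be estimated. We obtained the minimax rate in all cases and the exact risk when the first step dominates. For in-sample and real-time first steps, the QS and Newey–West estimators are exactly minimax in their respective classes, with fewer lags than usual.

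These are worst-case results, and more information about the first step may permit better rates. We have not determined the exact constant when the sampling error is of leading order, nor studied finite-sample performance.

## A Mathematical Appendix

We write $M=M_T$ and $N\triangleq\min(M,T^{1/(2q+1)})$. Constants $C$ do not depend on $T$, $\varepsilon$, $g$ or the model. Note that $a>3/2$.

Let $q_0$ be the largest integer less than $q$. For smooth $f$, let $[f]$ be the supremum over $x\ne0$ of $|f(x)-\sum_{j\le q_0}f^{(j)}(0)x^j/j!|/|x|^q$. Taylor's theorem gives
$$[f]\le2\|f^{(q_0)}\|_\infty^{q_0+1-q}\,\|f^{(q_0+1)}\|_\infty^{q-q_0}.\tag{A.1}$$

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $K(0)=1$ and $\int\omega^jW=0$ for $0<j<q$. Suppose $\|W\|_1+\|K'\|_2\le C_1$ and $|K(u)|\le C_1(1+|u|/m)^{-1}$ for some $m\ge1$. Put*
$$\Lambda^2\triangleq\sum_{k\ge g}K^2(k),\qquad\Theta\triangleq\sum_{k<g}|K(k)|(g-k)^{1/2-a}.$$
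*Then $\widehat J_T(K)-J_T=\mathsf B+\mathsf S+\mathsf Q+\mathsf X$, where, with $C$ depending also on $C_1$,*
$$|\mathsf B|\le L\int|\omega|^q|W|,\qquad\|\mathsf S\|_2\le C(m/T)^{1/2},\qquad-2\pi\varepsilon^2w_-\le\mathsf Q\le2\pi\varepsilon^2w_+,$$
$$\|\mathsf X\|_2\le2\varepsilon\bar J^{1/2}\Lambda+C\varepsilon\left(\Lambda^{3/4}+\Theta+m^{3/4}T^{-1/4}\right).$$

*Proof.* Assumption 2.1-(i) gives $|\mathbb E(V_tV_{t-k})|\le C(1+|k|)^{-a}$, and $\|\mathbb E(V_t|\mathscr F_{t-j})\|_2\le Cj^{1/2-a}$ for $j\ge1$. In particular, the covariance matrix $\Sigma$ of $V$ has bounded operator norm. Let $A_{st}=K(t-s)$, and set $V_s=\delta_s=0$ outside $\{1,\dots,T\}$.

The mean of $T^{-1}V'AV$ is $\int WF_T$, which is within $L\int|\omega|^q|W|+CT^{-1/2}$ of $J_T$. By Assumption 2.1-(ii),
$$\mathrm{Var}(V'AV)\le2\operatorname{tr}(A\Sigma A\Sigma)+CT\le CTm.$$
This gives $\mathsf B$ and $\mathsf S$, with the $O(T^{-1/2})$ part of the bias placed in $\mathsf S$.

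Next, $\mathsf Q\triangleq T^{-1}\delta'A\delta=\int_{-\pi}^\pi W^\circ I$, where $I(\omega)=T^{-1}|\sum\delta_te^{it\omega}|^2$ has integral at most $2\pi\varepsilon^2$.

It remains to bound $\mathsf X\triangleq2T^{-1}\sum_t\delta_t\sum_kK(k)V_{t-k}$. Split the inner sum as $Z_{1,t}+Z_{2,t}+Z_{3,t}$, where
$$Z_{1,t}=\sum_{k\ge g}K(k)V_{t-k},\qquad Z_{2,t}=\sum_{k<g}K(k)\mathbb E(V_{t-k}|\mathscr F_{t-g}).$$
If $g=-\infty$, only $Z_{1,t}$ is present. By the Cauchy–Schwarz inequality, each $Z_{i,t}$ contributes at most $2\varepsilon(T^{-1}\sum_{t=1}^T\mathbb EZ_{i,t}^2)^{1/2}$. For $i=2$ this is at most $C\varepsilon\Theta$.

For $i=1$, put $c_k=K(k)\mathbf 1\{k\ge g\}$. Its first differences have bounded $\ell^2$ norm, so $|c-c_{\cdot+j}|_2\le\min(2\Lambda,C|j|)$. Hence
$$T^{-1}\sum_{t\in\mathbb Z}\mathbb EZ_{1,t}^2=J_T\Lambda^2-\frac12\sum_j\Gamma_T(j)|c-c_{\cdot+j}|_2^2\le\bar J\Lambda^2+C\Lambda^{3/2}\sum_j|j|^{1/2}|\Gamma_T(j)|,$$
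and the last sum is bounded.

For $i=3$ we use instead
$$\sum_t\delta_tZ_{3,t}=\sum_{j\ge0}\sum_s\xi_{s,j}\Pi_{s-j}V_s,\qquad\xi_{s,j}=\sum_{t:\,t-g<s-j}K(t-s)\delta_t.$$
Since $\xi_{s,j}$ is $\mathscr F_{s-j-1}$-measurable, the terms for fixed $j$ are martingale differences. Young's inequality gives $|\xi_{\cdot,j}|_4\le|K|_{4/3}|\delta|_2\le Cm^{3/4}T^{1/2}\varepsilon$ a.s. Therefore
$$\mathbb E\Big(\sum_s\xi_{s,j}\Pi_{s-j}V_s\Big)^2\le\mathbb E\Big[|\xi_{\cdot,j}|_4^2\Big(\sum_s(\Pi_{s-j}V_s)^4\Big)^{1/2}\Big]\le Cm^{3/2}T^{3/2}\varepsilon^2(1+j)^{-2a}.$$
Take square roots, sum over $j$ and divide by $T$. $\square$

**Lemma A.2.** *Let $K_0$ be as in Section 4.2. For $1\le m\le N$,*
$$|\widehat J_T(K_0(\cdot/m))-J_T|\le Lm^{-q}\int|x|^q|W_0|+\rho_m,\qquad\|\rho_m\|_2\le C(m/N)^{1/2}N^{-q}.$$

*Proof.* Apply Lemma A.1 and put $\rho_m=|\mathsf S+\mathsf Q+\mathsf X|$. We have $w_\pm\le Cm$, $N^{2q+1}\le T$ and $\varepsilon^2N^{q+1}\le1$. So $(m/T)^{1/2}$ and $\varepsilon^2m$ obey the stated bound, as does their geometric mean $\varepsilon m^{3/4}T^{-1/4}$.

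If $\varepsilon^2N^{2q+1}\le1$, the remaining terms are at most $C\varepsilon m^{1/2}$, which suffices. Otherwise $N\le g$ by (1.1). Then $\Lambda=0$ and
$$\varepsilon\Theta\le C\varepsilon mN^{1/2-a}\le C(m/N)N^{1-a-q/2},$$
which suffices because $a>1+q/2$. $\square$

We now rescale by $M$. Put $\lambda_T\triangleq2\bar J^{1/2}\varepsilon M^{q+1/2}$ and $\nu_T\triangleq\pi\varepsilon^2M^{q+1}$. By (1.1), every subsequence has a further subsequence along which $(\lambda_T,\nu_T,g/M)\to(\lambda,\nu,\gamma)$ in one of two ways.

- **Case A:** $0<\lambda<\infty$, $\nu=0$ and $\gamma\in[-\infty,1]$.
- **Case B:** $\lambda=\infty$, $\nu\in[0,\pi]$ and $\gamma\in[1,\infty]$. Here $g\ge M$ eventually, and $\nu=\pi$ if $\gamma>1$.

Define
$$\Phi(K)\triangleq L\int|x|^q|W|+\lambda\|K\|_{L^2(\gamma,\infty)}+\nu\operatorname{osc}W,\qquad v\triangleq\inf_{K\in\boldsymbol K_q}\Phi(K).$$
In Case B the kernels are restricted to have support in $(-\gamma,\gamma)$, and the middle term is omitted.

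Write $\mathcal Ch(x)\triangleq\int h(u)\cos(ux)du$. A triple $(h,p_+,p_-)$ of real Schwartz functions is *feasible* if:

1. $\|h\|_2<\lambda$ and $h$ vanishes on $(-\infty,\gamma']$ for some $\gamma'>\gamma$ (if $\gamma=\infty$, we require $h=0$);
2. $p_\pm$ are even and nonnegative with $\int p_\pm<\nu$ (if $\nu=0$, we require $p_\pm=0$);
3. $\Delta\triangleq\mathcal Ch+p_+-p_-$ satisfies $[\Delta]<L$.

**Lemma A.3.** *The supremum of $\Delta(0)$ over feasible triples equals $v$, and $v>0$.*

*Proof.* For a feasible triple and an admissible kernel, $\inf W\le0\le\sup W$ gives
$$\Delta(0)\le L\int|x|^q|W|+\int W\Delta=L\int|x|^q|W|+\int hK+\int W(p_+-p_-)\le\Phi(K).\tag{A.2}$$
A small nonnegative bump $h$ (or $p_+$, if $\gamma=\infty$) gives a feasible triple with $\Delta(0)>0$, so $v>0$. It remains to construct feasible triples with $\Delta(0)\to v$.

*Step 1: a dual solution.* Let $\mathcal D$ be the space of even compactly supported $C^\infty$ functions, with support in $(-\gamma,\gamma)$ in Case B. On the subspace where $K^{(j)}(0)=0$ for $0<j<q$, we have $vK(0)\le\Phi(K)$. Map $K$ to
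$$(|x|^qW,\ K,\ W,\ -W)\in L^1(\mathbb R)\times L^2(\gamma,\infty)\times C_0(\mathbb R)\times C_0(\mathbb R),$$
omitting the second coordinate in Case B. Apply the Hahn–Banach theorem with the sublinear functional $L\|f_1\|_1+\lambda\|f_2\|_2+\nu\sup f_3+\nu\sup f_4$. On that subspace we obtain
$$v\int W=L\int|x|^qsW+\int_\gamma^\infty h_0K+\int W\,d(\mu_+-\mu_-),$$
where $|s|\le1$, $\|h_0\|_2\le\lambda$, and $\mu_\pm$ are nonnegative measures of mass at most $\nu$. We may take $s$ and $\mu_\pm$ even, and we extend $h_0$ by zero.

On all of $\mathcal D$, the two sides differ by a linear combination of the even moments $\int x^jW$ with $0<j<q$. Hence there is an even polynomial $P$ of degree less than $q$, with $P(0)=v$, such that
$$P-L|x|^qs=D+\mu_+-\mu_-\tag{A.3}$$
as tempered distributions. In Case A, $D=\mathcal Ch_0$. In Case B, $D$ is even and its Fourier transform vanishes on $(-\gamma,\gamma)$.

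*Step 2: smoothing.* Choose a smooth even density $\varphi$ supported in $[-1,1]$ with $\psi\triangleq\mathcal C\varphi\ge0$. Let $\phi=\psi/\int\psi$ and $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. Define $\mathcal Sf(x)=\psi(\tau x)(f*\phi_\tau)(x)$, and let $\tau\downarrow0$. On the Fourier side, $\mathcal S$ multiplies by $\varphi(\tau u)/\varphi(0)\in[0,1]$ and then convolves with a smooth density on $[-\tau,\tau]$.

It follows that $p_\pm\triangleq\mathcal S\mu_\pm$ are nonnegative Schwartz functions of mass at most $\nu$. Also $\mathcal SD=\mathcal Ch_1$, where $h_1$ is smooth, compactly supported and zero on $(-\infty,\gamma-\tau]$. In Case A, $\|h_1\|_2\le\lambda$. With $G\triangleq L\mathcal S(|x|^qs)$, (A.3) becomes
$$\mathcal SP-G=\mathcal Ch_1+p_+-p_-.$$
We have $\mathcal SP(0)\to v$. Since $[x^j\psi(\tau x)]=O(\tau^{q-j})$ for $j<q$, we also have $[\mathcal SP]\to0$. Finally,
$$|G(x)|\le L\int(|x|+\tau|y|)^q\phi(y)dy\le(L+o(1))\max(|x|,\tau^{1/2})^q.$$

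*Step 3: correction near zero.* Let $\zeta$ be smooth and even with $\mathbf 1_{[-1,1]}\le\zeta\le\mathbf 1_{[-2,2]}$. Put $r=G\,\zeta(\cdot/\tau^{1/2})$. Then $G-r$ vanishes near zero and $[G-r]\le L+o(1)$. Moreover, $\|r\|_\infty\to0$ and $r$ is supported in $[-1,1]$ for small $\tau$.

If $\gamma=\infty$, take $h=0$, add $r+\|r\|_\infty\zeta$ to $p_+$, and add $\|r\|_\infty\zeta$ to $p_-$. Then $\Delta=\mathcal SP-(G-r)$.

If $\gamma<\infty$, take $h=h_1+h_2$, where
$$h_2(u)=\pi^{-1}\mathcal Cr(u)\left\{1-\zeta\Big(\frac u{1+\max(\gamma,0)}\Big)\right\}\mathbf 1\{u>0\}.$$
Then $\|h_2\|_2\to0$ and $\Delta=\mathcal SP-(G-r)-(r-\mathcal Ch_2)$. By Fourier inversion, $r-\mathcal Ch_2$ and each of its derivatives are uniformly $O(\|r\|_1)$.

In either case, using (A.1), we have $\Delta(0)\to v$ and $[\Delta]\le L+o(1)$.

*Step 4: the support of $h$ for finite $\gamma$.* In Case A, multiply $h$ by $1-\zeta((u-\gamma)/\tau)$. The removed part has bounded support and $L^1$ norm $O(\tau^{1/2})$, so it changes $\Delta(0)$ and $[\Delta]$ by $o(1)$.

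In Case B, replace $h$ and $p_\pm$ by $\varrho^{-1}h(\cdot/\varrho)$ and $p_\pm(\varrho\,\cdot)$, where $\varrho=(\gamma+\tau)/(\gamma-\tau)$. This preserves $\Delta(0)$ and multiplies $[\Delta]$ by $\varrho^q\to1$.

Now $h$ vanishes on $(-\infty,\gamma+\tau]$. For any fixed factor in $(0,1)$, the triple multiplied by that factor is feasible once $\tau$ is small. $\square$

**Lemma A.4.** *Suppose $M=O(T^{1/(2q+1)})$ and that Case A or B holds. For every feasible triple, $\liminf M^qR_T\ge\Delta(0)$.*

*Proof.* In this proof the spectrum of a stationary series with autocovariances $c_k$ is $\sum c_ke^{-ik\omega}$. Choose $\sigma^2<\bar J$ with $\bar J\|h\|_2^2/\sigma^2<\lambda^2$. For a Schwartz function $f$, write $f_M(\omega)\triangleq M^{-q}\sum_nf(M(\omega+2\pi n))$. Put $p=p_+-p_-$ and
$$\eta_j=\frac{h(j/M)}{2\sigma^2M^{q+1}},\qquad H(\omega)=\sum_j\eta_je^{-ij\omega},\qquad F^\pm=\frac{\sigma^2\pm p_M}{|1\mp H|^2}.$$
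By Poisson summation, $2\sigma^2\operatorname{Re}H=(\mathcal Ch)_M$. Let $V^\pm$ be a mean-zero stationary Gaussian series with spectrum $F^\pm$. Let $U^\pm$ be an independent such series with spectrum $2(p_\mp)_M$. Define
$$\delta^\pm_t=\mp\sum_j\eta_jV^\pm_{t-j}+U_t^\pm.$$
Both $V^++\delta^+$ and $V^-+\delta^-$ are Gaussian with spectrum $\sigma^2+(p_++p_-)_M$, so they have the same law. We check the assumptions for large $T$.

*Step 1: Assumption 2.1.* For a periodic function with Fourier coefficients $c_k$, put $\|\cdot\|_*\triangleq\sup_k(1+|k|)^a|c_k|$. Since $a>1$, this norm is submultiplicative up to a constant. The norms of $H$ and $p_M$ are $O(M^{a-q-1})=o(1)$.

By power series expansion, $\log(F^\pm/\sigma^2)=\sum_k\ell_ke^{-ik\omega}$ has norm $o(1)$. So does $\exp(\ell_0/2+\sum_{k\ge1}\ell_ke^{-ik\omega})-1$. Thus $V_t^\pm=\sum_{j\ge0}\alpha_je_{t-j}$ with i.i.d. standard normal $e_t$, where $\alpha_0\to\sigma$ and $\sup_{j\ge1}(1+j)^a|\alpha_j|\to0$. Let $\mathscr F_t$ be generated by all of $U^\pm$ and by $\{e_s:s\le t\}$. Assumption 2.1 holds because $3^{1/4}\sigma<C_0$ and the fourth cumulants vanish.

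*Step 2: Assumption 2.2.* The $j$th derivatives of $H$ and $p_M$ are $O(M^{j-q})$. Hence, on $[-\pi,\pi]$,
$$F^\pm(\omega)=\sigma^2\pm M^{-q}\Delta(M\omega)+E^\pm(\omega),$$
where the $j$th derivative of $E^\pm$ is $O(M^{j-2q})$. By (A.1), the Taylor remainder of order $q_0$ of $F^\pm$ is at most $([\Delta]+O(M^{-q}))|\omega|^q$ on this interval. Outside it the remainder is $o(1)|\omega|^q$, because $F^\pm-\sigma^2$ and its derivatives of order less than $q$ are uniformly $o(1)$.

Since $\|F^\pm-\sigma^2\|_*\to0$ and $a>3/2$, the autocovariances $c_k$ of $V^\pm$ satisfy
$$\sup_\omega|F_T^\pm-F^\pm|\le T^{-1/2}\sum_k|k|^{1/2}|c_k|=o(T^{-1/2}).$$
So Assumption 2.2 holds, and $J_T^\pm=\sigma^2\pm M^{-q}(\Delta(0)+o(1))$.

*Step 3: Assumption 2.3.* Eventually $\eta_j=0$ for $j<g$, which gives part (ii). Further,
$$\frac{\mathbb E(\delta_t^\pm)^2}{\varepsilon^2}=(1+o(1))\frac{\bar J\|h\|_2^2}{\sigma^2\lambda_T^2}+\frac{\int p_\mp}{\nu_T}.$$
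The second term is zero in Case A and the first tends to zero in Case B. In both cases the limit is less than one. The spectrum of $\delta^\pm$ is $O(M\varepsilon^2)$, so the variance of $T^{-1}\sum(\delta_t^\pm)^2$ is $O(\varepsilon^4M/T)=o(\varepsilon^4)$. Stopping therefore enforces part (i) and changes the data with probability $o(1)$.

*Step 4.* If the laws of the two observed samples are at total variation distance $d$, every estimator satisfies
$$\max_\pm\|\widehat J-J_T^\pm\|_2\ge\tfrac12|J_T^+-J_T^-|(1-d)^{1/2}.\tag{A.4}$$
This follows by integrating $(x-J_T^+)^2+(x-J_T^-)^2\ge(J_T^+-J_T^-)^2/2$ against the minimum of the two laws. Here $d\to0$. $\square$

### A.2 Proofs of the Results of Section 3

#### Proof of Theorem 3.1

The upper bound is Lemma A.2 with $m=N$. Along subsequences with $M\le T^{1/(2q+1)}$, the lower bound follows from Lemmas A.3–A.4.

It remains to show that $R_T$ is always at least of order $T^{-q/(2q+1)}$. Use Steps 1–2 of Lemma A.4 with $T^{1/(2q+1)}$ in place of $M$. Take $h=p_-=0$, $p_+(x)=ce^{-x^2}$ with $c>0$ small, and $\delta_t\equiv0$. The covariance matrices $\Sigma^\pm$ have eigenvalues in $[\sigma^2/2,2\sigma^2]$. The Kullback–Leibler divergence between the two laws is therefore at most
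$$C\operatorname{tr}\{(\Sigma^+-\Sigma^-)^2\}\le CT\int_{-\pi}^\pi p_M^2\le Cc^2.$$
For small $c$, Pinsker's inequality gives $d\le1/2$ in (A.4). $\square$

#### Proof of Theorem 3.2

It suffices to work along a subsequence in Case A or B. Lemmas A.3–A.4 give $\liminf M^qR_T\ge v>0$.

Fix an admissible $K_0$ with window $W_0$, and apply Lemma A.1 to $K=K_0(\cdot/M)$ with $m=M$. The terms $(M/T)^{1/2}$ and $\varepsilon M^{3/4}T^{-1/4}$ are $o(M^{-q})$. After recentering, $\mathsf Q$ is bounded in absolute value by
$$\pi\varepsilon^2(w_++w_-)=M^{-q}(\nu\operatorname{osc}W_0+o(1)).$$
In Case A, $\Lambda^2/M\to\int_\gamma^\infty K_0^2$ and $\varepsilon(\Lambda^{3/4}+\Theta)=O(M^{-q-1/8})$. In Case B, $K$ is eventually supported in $[-cg,cg]$ for some $c<1$. Then $\Lambda=0$ and
$$\varepsilon\Theta\le C\varepsilon g^{3/2-a}\le CM^{1-a-q/2}=o(M^{-q}).\tag{A.5}$$
Thus the worst-case root MSE of $\widehat J^{\,c}_T(K)$ is at most $M^{-q}(\Phi(K_0)+o(1))$. Taking the infimum over $K_0$ shows that both $R_T$ and the smallest worst-case root MSE of the estimators $\widehat J_T^{\,c}(K)$, $K\in\boldsymbol K_q$, are $M^{-q}(v+o(1))$.

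Finally, $M^q\mathcal R(K_0(\cdot/M))\to\Phi(K_0)$. Conversely, a feasible triple satisfies the constraints with $(\lambda_T,\nu_T,g/M)$ for large $T$, so (A.2) gives $M^q\inf_K\mathcal R(K)\ge\Delta(0)$. Hence $M^q\inf_K\mathcal R(K)\to v$. $\square$

#### Proof of Theorem 3.3

Let $\Delta_B(\omega)=L(B^2-\omega^2)_+$. Since $|\Delta_B-LB^2|\le L\omega^2$, every $K\in\boldsymbol K_2$ satisfies
$$LB^2\le L\int\omega^2|W|+\int W\Delta_B.\tag{A.6}$$

(i) Take $B^5=15\pi\bar J\varepsilon^2/(2L^2)$. Then $\|\Delta_B\|_2^2=16L^2B^5/15=8\pi\bar J\varepsilon^2$. Since $\|K\|_2^2=2\pi\|W\|_2^2$, we get $\int W\Delta_B\le2\varepsilon\bar J^{1/2}\|K\|_2$. So (A.6) gives $\mathcal R(K)\ge LB^2$.

The QS kernel has $\int\omega^2W=B^2/5$ and $\|K\|_2^2=6\pi/(5B)$. Lemma A.1 applies to it with the same remainders as in Case A above, and $\mathsf Q=o(M^{-2})$. Its worst-case root MSE is thus at most $(1+o(1))(LB^2/5+4LB^2/5)$. Theorem 3.2 completes the proof.

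(ii) Here $\gamma=0$, so $v$ is the same as for $g=0$. Repeat part (i) using $\int_0^\infty K^2=\|K\|_2^2/2$.

(iii) This is Case B with $M=g$, $\gamma=1$ and $\nu=0$, so $v=Lc_*$. The function $\operatorname{dist}(x,2\pi\mathbb Z)^2\le x^2$ has an absolutely convergent Fourier series with constant term $\pi^2/3$. Since $K$ vanishes at the nonzero integers, the integral of this function against $W$ is $\pi^2/3$. Hence $c_*\ge\pi^2/3$.

For the upper bound, take $K(u)=\cos^3(\pi u/2)\mathbf 1\{|u|\le1\}$. Then $\int x^2W=-K''(0)=3\pi^2/4$, and
$$x^2W(x)=\frac{3\pi^2}4\chi(x)\cos x,\qquad\chi(x)=\frac{x^2}{(x^2-\pi^2/4)(x^2-9\pi^2/4)}.$$
The window is negative exactly when $|x|/\pi\in(2n+1/2,\,2n+3/2)$ for some $n\ge1$. On each such interval $\chi$ is convex, so $\int\chi|\cos|$ is at most the sum of the values of $\chi$ at the two endpoints. Partial fractions give $\sum_{k\ge2}\chi((k+1/2)\pi)=5/(8\pi^2)$. Therefore
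$$\int x^2|W|\le\frac{3\pi^2}4+4\cdot\frac{3\pi^2}4\cdot\frac5{8\pi^2}=\frac{3\pi^2}4+\frac{15}8.$$
To obtain an admissible kernel, contract $K$ slightly, convolve it with a narrow smooth even density, and renormalize. This increases the integral by at most a factor arbitrarily close to one.

(iv) With the stated $B$, $\int\Delta_B=4LB^3/3=\pi\varepsilon^2$. So (A.6) gives $\mathcal R(K)\ge LB^2$.

The tapered Daniell window is the uniform density on $[-B,B]$ convolved with a density of variance $O(g^{-2})$. Thus $w_-=0$, $w_+\le1/(2B)$ and $\int\omega^2W\sim B^2/3$. Lemma A.1 and (A.5) bound the worst-case root MSE by $(1+o(1))(LB^2/3+\pi\varepsilon^2/(2B))\sim LB^2$. $\square$

#### Proof of Theorem 3.4

Here $\nu=0$, and $\gamma=1$ in Case B. For $K_m$, Lemma A.1 holds with $|\mathsf B|\le L/m$, since Assumption 2.2-(ii) was used only for the bias. As in the proof of Theorem 3.2, Newey–West estimators give
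$$\limsup MR_T\le v'\triangleq\inf_m\left\{L/m+\lambda\|K_m\|_{L^2(\gamma,\infty)}\right\}.$$
In Case B the infimum is over $m<1$ and the second term is omitted, so $v'=L$.

Next, Lemma A.4 holds for $p_\pm=0$ with $\int|uh(u)|du<L$ in place of $[\Delta]<L$. To see this, use the submultiplicative norm $\sum_k(1+|k|/M)|c_k|$. In this norm $H$ is $O(M^{-1})$, so $F^\pm-\sigma^2\mp2\sigma^2\operatorname{Re}H$ is $O(M^{-2})$. Therefore
$$\sum_k|k||\Gamma_T(k)|\le M^{-2}\sum_j|j\,h(j/M)|+O(M^{-1})\to\int|uh(u)|du.$$

In Case A the infimum $v'$ is attained at some $m>\max(\gamma,0)$. When $\gamma>0$, this is because the norm term is zero for $m\le\gamma$ and $O((m-\gamma)^{3/2})$ just above $\gamma$. Put
$$h=\lambda K_m\mathbf 1_{(\gamma,\infty)}\big/\|K_m\|_{L^2(\gamma,\infty)}.$$
The first-order condition in $m$ is $\int|u|h=L$. Hence $\Delta(0)=\int h=\int hK_m+L/m=v'$. Smoothing $h$ and shrinking it slightly gives feasible functions with $\Delta(0)$ arbitrarily close to $v'$. In Case B, take $h\ge0$ concentrated just to the right of $1$, with $\int uh$ just below $L$. Thus $MR_T\to v'$ in both cases.

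The inequality $\int h\le m^{-1}\int|u|h+\int hK_m$ for $h\ge0$ now plays the role of (A.2). As in Theorem 3.2, it shows that $M$ times the minimum in the statement also tends to $v'$. The formulas for $g=-\infty$ follow from $\|K_m\|_2^2=2m/3$. $\square$

### A.3 Proofs of the Results of Section 4

#### Proof of Theorem 4.1

The matrix $G$ is a Gram matrix, so $A$ is positive semidefinite by the Schur product theorem. In the DK-HAC case the entries of $G$ are Riemann sums with mesh $n_T/(T\widehat b_2)=o_{\mathbb P}(1)$, so they are uniformly $O_{\mathbb P}(1)$. Since $|K^{\rm QS}(x)|\le C(1+x^2)^{-1}$, the row sums bound the operator norm of $A$ by $O_{\mathbb P}(T^r)$. The triangle inequality for the seminorm defined by $A$ gives
$$|\widehat J^{1/2}-\widetilde J^{1/2}|\le(T^{-1}\delta'A\delta)^{1/2}=O_{\mathbb P}(T^{r/2-\vartheta}).$$
This proves part (i).

For part (ii), note that $T\widehat b_1\widehat b_2\overset{\mathbb P}\to\infty$. For each fixed $c$, it follows that $G_{st}\overset{\mathbb P}\to1$ uniformly over $|s-t|\le c/\widehat b_1$ and $s,t\le T-T\widehat b_2-n_T$. Hence
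$$\widehat b_1T^{-1}\sum_{s,t}A_{st}\overset{\mathbb P}\to\int K^{\rm QS}=5/4.$$
Therefore $\widehat J^{1/2}\ge T^{-\vartheta}(T^{-1}\sum_{s,t}A_{st})^{1/2}-\widetilde J^{1/2}\overset{\mathbb P}\to\infty$. $\square$

#### Proof of Theorem 4.2

(i) Put $e_l=|\check J_l-J_T|$. We claim that
$$e_l\le\max\left(|\widehat J_l-J_T|,\ e_{l-1}-d_{l-1}\right).$$
This is clear if $\check J_l=\widehat J_l$. If $\check J_l=\check J_{l-1}+d_{l-1}<\widehat J_l$, then $\check J_l-J_T\le\widehat J_l-J_T$ and $J_T-\check J_l\le e_{l-1}-d_{l-1}$. The remaining case is symmetric.

Let $l^*$ be the largest $l$ with $2^l\le N$. Lemma A.2 and induction give $e_l\le d_l+\max_{i\le l}\rho_{2^i}$ for $l\le l^*$. The later steps move the estimate by at most $\sum_{l\ge l^*}d_l\le CN^{-q}$. Hence
$$\|\check J-J_T\|_2\le CN^{-q}\Big(1+\sum_{i\le l^*}(2^i/N)^{1/2}\Big)\le CN^{-q},$$
which is $O(R_T)$ by Theorem 3.1.

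(ii) Here $M=\varepsilon^{-2/(2q+1)}$ and Case A holds. Take a feasible triple with $\Delta(0)>0$, and let $V^+$ and $\delta^+$ be as in Lemma A.4. In the model with series $V^+$ and no first-step error, the estimator equals $J_T^++o_{\mathbb P}(M^{-q})$, because $T\varepsilon^2\to\infty$.

Now take the series to be $V^++\delta^+$, which is Gaussian white noise with variance $\sigma^2$. Take the error to be the stopped version of $-\delta^+$. The data then equal $V^+$ with probability tending to one, so the estimator still equals $J_T^++o_{\mathbb P}(M^{-q})$. Its error is $M^{-q}(\Delta(0)+o_{\mathbb P}(1))$. $\square$
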